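# Offline Data Versus Adaptivity in Policy Finetuning: The Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploring an unknown environment efficiently takes many rounds of policy deployment, and previously collected data should make some of them unnecessary. We determine how many. Consider a tabular MDP with $S$ states, $A$ actions and horizon $H$, and $N$ offline trajectories with single-policy concentrability $C$. Up to logarithmic factors,
$$1+\min\Big\{H,\ \frac{H^2SC}{N\varepsilon}\Big\}$$
deployments of non-reactive policies are sufficient to find an $\varepsilon$-optimal policy from polynomially many episodes, and a matching lower bound holds.

Our algorithm runs in polynomial time and does not know $C$. Along the whole trade-off it uses no more online episodes, up to logarithms, than the best fully adaptive reward-free algorithm. In particular, a single exploration policy can be designed from a dataset whose size is linear in $S$.

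## 1 Introduction

In many applications of reinforcement learning (RL), running a policy is cheap and changing it is expensive. Each new policy may have to be reviewed or shipped to many devices. The learner then has three resources: logged data, fresh episodes, and *deployments*, the occasions on which it may choose a new policy.

Without logged data, about $H$ deployments are needed for a polynomial sample complexity (Huang et al., 2022; Zhang et al., 2022), and a single deployment requires exponentially many episodes (Xiao et al., 2022). With $\widetilde O(H^3SC/\varepsilon^2)$ logged trajectories, no deployment is needed (Xie et al., 2021; Li et al., 2024a).

**Replacing adaptivity with data.** Zhang and Zanette (2023) found a regime between these two. In time-homogeneous MDPs, they showed that $\widetilde O(H^4S^2AC^*/\varepsilon)$ offline transitions suffice to design one good exploration policy, where $C^*$ is their concentrability coefficient. For small $\varepsilon$, such a dataset is too small to identify a good policy, yet it removes the need to adapt.

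Their method estimates individual transition probabilities to multiplicative accuracy, which makes its cost quadratic in $S$. This leaves two questions. How much data does one deployment really require? And when the dataset is smaller than that, how many deployments does it save?

**Contributions.** We answer both questions, up to logarithmic factors, for MDPs whose dynamics may depend on the time step.

- We give an algorithm that succeeds with $D$ deployments once $ND\gtrsim H^2SC/\varepsilon$. It is reward-free and uses $\widetilde O(H^3S^2A/\varepsilon^2)$ online episodes, the minimax rate of fully adaptive exploration.
- We prove that this condition on $ND$ is necessary for every $D$ up to about $H$. Below the threshold, the online sample size grows exponentially in the factor by which $ND$ falls short.
- With one deployment and a fixed reward, we attain the minimax online rate $\widetilde O(H^3SA/\varepsilon^2)$ with no lower-order term. In the setting of Zhang and Zanette, we reduce the offline requirement by a factor $SA$ at the same online cost.

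## 2 Related Work

**Limited adaptivity.** Huang et al. (2022) and Zhang et al. (2022) prove lower bounds of order $H$, up to logarithms, on the number of deployments, and give algorithms with about that many. Li et al. (2024b) explore one time step at a time and reach the minimax rate for small $\varepsilon$. These works use no offline data.

With unlimited adaptivity, the minimax rate is $H^3SA/\varepsilon^2$ for one reward (Domingues et al., 2021; Zhang et al., 2024). It is $H^3S^2A/\varepsilon^2$ for all rewards at once (Ménard et al., 2021; Ridel and Cohen, 2026).

**Hybrid RL.** Xie et al. (2021), Song et al. (2023), Wagenmaker and Pacchiano (2023) and Li et al. (2023) study how offline data or a reference policy can save samples or computation. They do not constrain the number of deployments. The closest work is Zhang and Zanette (2023), from which we take the protocol and the use of virtual episodes.

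**Techniques we borrow.**

- The division into known and unknown states goes back to Kearns and Singh (2002).
- Simulating episodes from logged transitions without replacement is the queue method of Mandel et al. (2016).
- Exponential congestion prices come from online routing (Awerbuch et al., 1993).
- Union bounds over short descriptions of a run appear in Dwork et al. (2015) and, in RL, in Zhang et al. (2024).
- Our sample splitting and pessimistic planning follow Li et al. (2024a). Chen and Zhang (2026) also combine evaluation on fresh samples with exponential-moment bounds.
- Our lower bound joins the combination locks used in batch lower bounds with the missing-mass argument of Rajaraman et al. (2020).

## 3 Setup

Throughout, $\varepsilon,\delta\in(0,1]$ and $\iota=\lceil c_0\log(2HSA/(\varepsilon\delta))\rceil$, where $c_0$ is a large universal constant. The notation $\widetilde O$ hides powers of $\iota$.

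**Markov decision process.** There are $H$ steps, $S$ states per step, $A$ actions and a fixed initial state $s_1$. Each state carries its time step, so the state set $\mathcal S$ has $HS$ elements. Functions on $\mathcal S$ are extended by zero to step $H+1$.

A *pair* $x=(s,a)$ has a reward $r(x)\in[0,1]$ and a next-state law $P_x$. We write $P_xU$ for the mean of $U$ under that law. A policy $\pi$ has value $V_r^\pi$ and visitation probabilities $d^\pi(s)$ and $d^\pi(x)$. The set of deterministic Markov policies is $\Pi$.

To cover time-homogeneous MDPs as well, we partition the pairs into $Z$ known *types*. Pairs of one type have the same next-state law when time stamps are ignored. By default each pair is its own type and $Z=HSA$. In a time-homogeneous MDP we may take $Z=SA$. Visitation probabilities and flows are extended to types by summation.

### 3.1 Interaction protocol

The offline dataset consists of $N$ i.i.d. *records*. A record contains one transition $(x_h,s'_h)$ for each step $h$, with $s_h'\sim P_{x_h}$. It may be a trajectory of an unknown behavior policy, or $H$ independent transitions. Let $\mu(x)$ be the probability that a record contains $x$, and set
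$$C^\pi=\max_x \frac{d^\pi(x)}{\mu(x)},\qquad 0/0=0 .$$

The learner then makes at most $D\ge1$ **deployments**, with $K$ episodes in total. In each deployment it fixes a mixture of Markov policies and runs a batch of independent episodes. A component of the mixture is drawn, and logged, at the start of each episode. After the last deployment the learner receives $r$ and returns a policy $\pi_{\rm final}$. The protocol of Zhang and Zanette is the case $D=1$.

## 4 Algorithm: limiting the weight on each sample

### 4.1 Intuition

Suppose that each pair $x$ has about $M d^\pi(x)$ samples, where $\pi$ is the comparator policy. This may be far fewer than $S$, so the empirical model can be wrong about every transition probability.

Its error on any one function of the state is nevertheless limited. Even if the function depends on the data, the usual concentration bounds hold up to a total excess worth about $HS$ samples (Lemma A.2). We therefore allow only plans that put probability at most $1/M$ on each sample. The excess then costs probability $HS/M$, which is $\varepsilon/H$ when $M\approx H^2S/\varepsilon$.

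With $D$ deployments, each round relies on the offline samples of only about $HS/D$ states. The excess in that round is $D$ times smaller, so $M$ can be $D$ times smaller too. The deployment then replaces those samples by online ones, and their errors do not carry over to later rounds.

### 4.2 Stocks of samples

We may assume $D\le 8H\iota$, since further deployments can be left unused. Let $p$ be the largest number of the form $2^{-j}$ that is at most $\varepsilon/(400\iota^2H)$. Set
$$L=36\iota^2,\quad F=\iota^3+3,\quad \Lambda=80HS\iota,\quad \Delta=\frac{2\Lambda}{D},\quad M=\frac{4\Lambda}{p},\quad M_0=\Big\lceil\frac{4\iota M}{D}\Big\rceil .$$

A **stock of width $w$** at a pair $x$ consists of $F$ *folds*, each holding $Lw$ next states observed from $x$. Observations are dealt to the folds in rotation.

Split the offline data into two halves of $\lfloor N/2\rfloor$ records. If $x$ occurs $N'(x)$ times in the first half, its *offline stock* has width
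$$w_0(x)=\min\{M_0,\lfloor N'(x)/(8FL)\rfloor\}$$
and is filled from the second half. Here and below, the algorithm gives up if the samples it asks for are unavailable. We will show that this is unlikely.

### 4.3 Expansion phase

If $D<4\iota$, this phase is skipped and the offline stocks are kept. Otherwise Algorithm 1 replaces them by larger online stocks.

It maintains a set $B$ of states not yet reached. A stock of width $w$ that has been used $u$ times has **price** $y=2^{\lfloor u/w\rfloor}/w$, with $y=\infty$ if $w=0$. In this phase $\widehat P_x$ is the empirical law of fold 1.

> **Algorithm 1 (Expand).** Start with $B=\mathcal S$, threshold $v=1$ and the offline stocks. While $v\ge p$, and at most $D-1$ times, perform the following round.
>
> 1. Set $U=1$ on $B$. Off $B$, compute by backward induction
> $$U(s)=\max\Big\{0,\ \max_a\big[\widehat P_{s,a}U-y(s,a)\big]\Big\}.$$
> If $U(s_1)<v$, call the round *short* and go to step 4.
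> 2. Run a virtual episode from $s_1$. At a state $s\notin B$ with $U(s)>0$, play the greedy action, pay its price, and move to the next unread entry of fold 2. This is one *use* of the stock. At any other state, stop. If the stopping state is in $B$, it is *hit*. A state is removed from $B$ at its $4\iota$-th hit.
> 3. Add to the round's *expenditure* the value $U(s_1)$, the prices paid, the number of prices that doubled, and $1$ if there was a hit. If the expenditure is below $\Delta$, return to step 1. Otherwise call the round *full*.
> 4. Deploy the uniform mixture of this round's virtual policies, if there are any, for $k=\lceil100FLM\Delta A\rceil$ episodes. Each policy plays a uniformly random action where it would have stopped. Keep that transition if the stop is a hit for that policy, and keep no other transition.
> 5. At every state removed in this round, give each action a new stock of width $24vM$, filled from the transitions kept so far.
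> 6. Halve $v$ if the round was short. In the case $D=8H\iota$, halve $v$ only after every $2H$-th short round.
>
> At the end, set the width to zero at all states still in $B$.

### 4.4 Design of the last experiment

Let $w$ denote the current widths, and let $\widehat P_x$ now be the empirical law of fold 3. Only pairs with $w(x)\ge1$ are used.

Given an integer $m\ge1$ and a nonempty set $T$ of types, put $\theta=p/|T|$ and consider the linear program
$$
\begin{aligned}
\max_{f,g\ge0}\quad&\sum_x g(x)-\sum_x \frac{f(x)}{w(x)}\\
\text{subject to}\quad&\sum_a (f+g)(s,a)\le\alpha(s):=\mathbf 1\{s=s_1\}+\sum_xf(x)\widehat P_x(s),\\
&(m-1)g(x)\le f(x),\qquad f(x)\le \frac{w(x)}M,\qquad g(z)\le\theta\,\mathbf 1\{z\in T\}.
\end{aligned}\tag{4.1}
$$
The constraints range over states $s$, pairs $x$ and types $z$.

A solution defines a *stopped process*. At $s$ it plays $a$ and continues with probability $f(s,a)/\alpha(s)$. It plays $a$ and is *collected* at $(s,a)$, which ends the process, with probability $g(s,a)/\alpha(s)$. Otherwise, or if $\alpha(s)=0$, it quits.

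The *associated policy* is any Markov policy that plays $a$ with probability at least $(f+g)(s,a)/\alpha(s)$ whenever $\alpha(s)>0$.

> **Algorithm 2 (Design).** Let $\bar m$ be the least power of two that is at least $H/p$. For each $m=1,2,4,\dots,\bar m$, start with $T$ equal to the set of all types. Repeat the following until $T$ is empty, at most $\iota$ times.
>
> 1. Solve (4.1). *Discard* the types $z\in T$ with $g(z)<\theta$.
> 2. Take $\iota$ unused folds. In the empirical model of each, compute the probability that the stopped process is collected at each type.
> 3. *Certify at scale $m$* each undiscarded $z\in T$ for which this probability is at least $\theta/8$ in at least half of these models.
> 4. Remove the discarded and certified types from $T$.
>
> Return the uniform mixture $\pi_{\rm ex}$ of the associated policies. Let $m(z)$ be the largest scale at which $z$ was certified, or $0$ if there is none. A pair $x$ of type $z$ has $m(x)=m(z)$.

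### 4.5 Online and planning phase

Let $\Gamma=S\iota$ for a guarantee over all rewards, and $\Gamma=\iota$ for a fixed reward. Put $n_1=\lceil2H\Gamma/\varepsilon\rceil$.

Deploy $\pi_{\rm ex}$ for $2048\,\iota^2Zn_1/p$ episodes. Estimate the law of each type $z$ from its first $m(z)n_1$ observations in this deployment, and call the estimate $\widetilde P$. Given $r$, compute
$$\widehat V(s)=\max\Big\{0,\ \max_{a:\,m(s,a)\ge1}\Big[r(s,a)+\widetilde P_{s,a}\widehat V-\frac{H}{m(s,a)}\Big]\Big\}.\tag{4.2}$$
The policy $\pi_{\rm final}$ is greedy where $\widehat V>0$ and arbitrary elsewhere.

The whole procedure solves polynomially many dynamic and linear programs. It never uses $\mu$ or $C^\pi$.

## 5 Main Results

Call $\pi\in\Pi$ **covered** if
$$N\ \ge\ c_1\iota^{9}\,\frac{H^2S\,C^\pi}{D\,\varepsilon}\qquad\text{or}\qquad D\ge 8H\iota,\tag{5.1}$$
where $c_1$ is a universal constant.

**Theorem 5.1 (Upper bound).** *For every $D\ge1$, the algorithm makes at most $D$ deployments and has the following guarantees.*

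*(a) With $\Gamma=S\iota$, it uses*
$$K=\widetilde O\Big(\frac{H^2SZ}{\varepsilon^2}+\mathbf 1\{D>1\}\frac{H^3S^2A}{\varepsilon}\Big)\le\widetilde O\Big(\frac{H^3S^2A}{\varepsilon^2}\Big)$$
*episodes. With probability at least $1-\delta$, simultaneously for all rewards $r$ and all covered $\pi$,*
$$V_r^\pi-V_r^{\pi_{\rm final}}\le\varepsilon.\tag{5.2}$$

*(b) Let $r$ be fixed independently of the data. With $\Gamma=\iota$ and the default types, it uses*
$$K=\widetilde O\Big(\frac{H^3SA}{\varepsilon^2}+\mathbf 1\{D>1\}\frac{H^3S^2A}{\varepsilon}\Big)$$
*episodes. With probability at least $1-\delta$, inequality (5.2) holds for all covered $\pi$.*

The next theorem holds for both kinds of records. It allows the learner to know the reward, to deploy history-dependent policies, and to choose each batch size from earlier data.

**Theorem 5.2 (Lower bound).** *Let $S\ge4$, $A\ge2$, $C\ge1$ and $\varepsilon<H/8$. Consider an algorithm with $N$ records, $D$ deployments and at most $K$ episodes. Suppose it returns an $\varepsilon$-optimal policy with probability greater than $6/7$ on every instance that has an optimal $\pi^*\in\Pi$ with $C^{\pi^*}\le C$. Then*
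$$D\,\big\lceil\log_A(4K+4)\big\rceil\ \ge\ \min\Big\{\frac H{16},\ \frac{H^2SC}{2^{13}N\varepsilon}\Big\}.$$

The two theorems together give the trade-off.

**Corollary 5.3.** *Take $S,A,C,\varepsilon$ as in Theorem 5.2 and $\delta=1/8$. Let the online budget be at least that of Theorem 5.1 and at most a fixed polynomial in $H,S,A,1/\varepsilon$. Then the least $D\ge1$ for which an $\varepsilon$-optimal policy can be learned is*
$$\widetilde\Theta\Big(1+\min\Big\{H,\ \frac{H^2SC}{N\varepsilon}\Big\}\Big).$$

**Small datasets.** If $N\lesssim HSC/\varepsilon$, the offline data save at most a logarithmic factor in deployments in the worst case.

**Intermediate datasets.** Between $HSC/\varepsilon$ and $H^2SC/\varepsilon$, the number of deployments is inversely proportional to $N$.

**One deployment.** At $N\approx H^2SC/\varepsilon$, a single non-reactive policy suffices. This is a factor $H/\varepsilon$ less data than offline RL needs. For $C\ge2$, Xie et al. (2021, Theorem 3) show that expected error $\varepsilon\le1/12$ requires $\Omega(H^3S\min\{C,A\}/\varepsilon^2)$ trajectories in total, even with unlimited adaptivity. The online rate in part (b) therefore cannot be improved in general.

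**Time-homogeneous dynamics.** Zhang and Zanette draw i.i.d. transitions from one distribution and define $C^*$ through the time-averaged occupancy. Grouping their transitions into records of length $H$ gives $C^\pi\le HC^*$. Theorem 5.1(a) with $Z=SA$ and $D=1$ then compares as follows.

| | Offline transitions | Online episodes |
|---|---|---|
| Zhang and Zanette (2023, Corollary 5.2) | $\widetilde O(H^4S^2AC^*/\varepsilon)$ | $\widetilde O(H^2S^2A/\varepsilon^2)$ |
| Theorem 5.1(a) | $\widetilde O(H^4SC^*/\varepsilon)$ | $\widetilde O(H^2S^2A/\varepsilon^2)$ |

**What remains open.** Theorem 5.2 uses time-dependent dynamics, so we do not claim that $H^4$ is optimal in the homogeneous case. We also do not know whether the second term in part (b) is needed. It is of lower order when $\varepsilon\le1/S$.

## 6 Proof

We derive Theorem 5.1 from four lemmas, which are proved in Appendix A. Theorem 5.2 is proved in Appendix B.

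The lemmas hold on one event of probability at least $1-\delta$, which does not depend on the comparator. On this event the algorithm never gives up. The first lemma converts concentrability into widths.

**Lemma 6.1.** *If $N\ge100FLM_0C^\pi$, then $w_0(x)\ge\lfloor M_0d^\pi(x)\rfloor$ for all $x$.*

Since $FLM_0=O(\iota^9H^2S/(D\varepsilon))$, the first alternative in (5.1) implies this hypothesis.

**Supplying the comparator with samples.** Say that widths $w$ **support** $\pi$ if there is a set $E\subseteq\mathcal S$ such that
$$\mathbb P^\pi(\text{visit }E)\le12p\qquad\text{and}\qquad w(s,\pi(s))\ge\max\{1,Md^\pi(s)/2\}\ \text{ for all }s\notin E.\tag{6.1}$$

**Lemma 6.2.** *The widths passed to Algorithm 2 support every covered policy.*

**Covering supported policies.** The next lemma says that the certificates are valid, and that supported policies seldom visit pairs with weak certificates. We use the convention $1/0=\infty$.

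**Lemma 6.3.** *Every type satisfies $d^{\pi_{\rm ex}}(z)\ge m(z)p/(512\iota^2Z)$. Every supported $\pi$ satisfies*
$$\Psi(\pi):=\mathbb E^\pi\min\Big\{1,\sum_{h=1}^H\frac1{m(x_h)}\Big\}\le50\iota^2p .$$

**From coverage to value.**

**Lemma 6.4.** *For all $\pi\in\Pi$, we have $V^\pi_r-V_r^{\pi_{\rm final}}\le\varepsilon/2+4H\Psi(\pi)$. This holds for all rewards in case (a) and for the fixed reward in case (b).*

For a covered $\pi$, the lemmas bound the error by $\varepsilon/2+200\iota^2Hp\le\varepsilon$.

The last deployment has $\widetilde O(H^2Z\Gamma/\varepsilon^2)$ episodes. The expansion phase, when it is run, has at most $D-1$ deployments and $Dk=\widetilde O(M\Lambda A)=\widetilde O(H^3S^2A/\varepsilon)$ episodes. This proves Theorem 5.1. ∎

## Appendix A. Proof of the upper bound

### A.1 Probability space

Below, "polynomial" means bounded by a fixed polynomial in $H,S,A,1/\varepsilon,\iota$. All stock sizes and iteration counts are polynomial. For large $c_0$, each polynomial quantity we use is at most $e^{\iota/8}$.

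"With high probability" (w.h.p.) means with failure probability at most $e^{-\iota/2}$. We intersect polynomially many such events, so the total failure probability is at most $\delta$.

Draw in advance independent infinite lists of i.i.d. next states. There is one list for each offline fold, one for each online fold, and one for each type in the last deployment. An observation destined for a fold or type is read from the corresponding list. All other transitions use separate randomness. This construction does not change the law of the interaction.

We analyze the *ideal run*, which reads the entries it needs whether or not they have been observed. We also show that w.h.p. they have all been observed in time, and then the real and ideal runs coincide.

The ideal run chooses what to read using only the first offline half and the entries already read. Given its past, the unread entries are therefore independent and have their original laws.

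### A.2 Three tools

**Lemma A.1.** *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. W.h.p., for all $n$,*
$$\tfrac12\sum_{t\le n}\bar X_t-\iota\le\sum_{t\le n}X_t\le2\sum_{t\le n}\bar X_t+\iota .$$

*Proof.* Conditionally on the past, $\mathbb Ee^{X_t}\le e^{2\bar X_t}$ and $\mathbb Ee^{-X_t}\le e^{-\bar X_t/2}$. Apply Ville's maximal inequality for nonnegative supermartingales. ∎

Consider a fold of $n$ samples at $x$, with empirical law $\widehat P_x$. Define its *deviation* on a function $U$ by
$$\eta_x(U)=\max\big\{0,\ \widehat P_xU-\log P_xe^{U},\ -\widehat P_xU-\log P_xe^{-U}\big\},$$
so that
$$-\log P_xe^{-U}-\eta_x(U)\ \le\ \widehat P_xU\ \le\ \log P_xe^U+\eta_x(U).\tag{A.1}$$
For fixed $U$, independence of the samples gives
$$\mathbb E\exp\big(n[\pm\widehat P_xU-\log P_xe^{\pm U}]\big)=1.\tag{A.2}$$

The *excess* of the fold on a family $\mathcal U$ is $\xi=\max_{U\in\mathcal U}(n\eta_x(U)-\iota)_+$. For a fold from a stock of width $w\geq1$ and any $U\in\mathcal U$,
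$$\eta_x(U)\le\frac{\iota+\xi}{Lw}.\tag{A.3}$$

**Lemma A.2.** *Consider polynomially many independent folds of fixed polynomial sizes.*

*(a) Let $\mathcal U$ be an indexed family of polynomially many functions $\mathcal S\to[0,1]$. Suppose that, for each $h$, their values at step $h+1$ are determined by the folds at steps later than $h$. Then the total excess exceeds $t$ with probability at most $e^{1-t}$.*

*(b) W.h.p., for every $U:\mathcal S\to[0,1]$, the total excess on $\{U\}$ is at most $HS\iota$.*

*Proof.* (a) Reveal the folds in decreasing order of step. By (A.2), each excess has conditional exponential moment $\mathbb Ee^\xi\le1+2|\mathcal U|e^{-\iota}$. The product over all folds is at most $e$. Apply Markov's inequality.

(b) Let $n$ be the total number of samples. Rounding $U$ to multiples of $1/n$ changes each deviation by at most $2/n$, and so changes the total excess by at most $2$. Apply (a) with $t=HS\iota-2$ to each of the $(n+1)^{HS}\le e^{HS\iota/8}$ rounded functions. ∎

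The last tool is deterministic. It transfers a bound on an empirical value to the comparator.

**Lemma A.3.** *Let $\pi\in\Pi$, $E\subseteq\mathcal S$, $U,\kappa:\mathcal S\to[0,1]$ and $c:\mathcal S\to[0,\infty)$. Suppose that for every $s\notin E$, with $x=(s,\pi(s))$,*
$$U(s)+c(s)\ge\kappa(s)+(1-\kappa(s))\big(-\log P_xe^{-U}\big).$$
*Let $\tau$ be the first step in $E$, or $H+1$ if there is none. Then*
$$\mathbb E^\pi\min\Big\{1,\sum_{h<\tau}\kappa(s_h)\Big\}\le3\Big(U(s_1)+\sum_{s\notin E}d^\pi(s)c(s)\Big).$$

*Proof.* The function $\phi(u)=1-e^{-u}$ is increasing, concave and 1-Lipschitz on $[0,\infty)$. Applying it to the hypothesis gives
$$\phi(U(s))+c(s)\ge\kappa(s)\phi(1)+(1-\kappa(s))P_x\phi(U).$$
Put $\rho_h=\prod_{i<h}(1-\kappa(s_i))$. Before time $\tau$, the process $\phi(1)(1-\rho_h)+\rho_h\phi(U(s_h))$ has conditional drift at most $c(s_h)$. Hence
$$\phi(1)\,\mathbb E^\pi[1-\rho_\tau]\le U(s_1)+\sum_{s\notin E}d^\pi(s)c(s).$$
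Finally, $1-\rho_\tau\ge\phi(\sum_{h<\tau}\kappa(s_h))\ge\phi(1)\min\{1,\sum_{h<\tau}\kappa(s_h)\}$ and $\phi(1)^2>1/3$. ∎

### A.3 Proof of Lemma 6.1

Let $N''(x)$ be the count of $x$ in the second half. Applying Lemma A.1 to both halves gives $N''(x)\ge(N'(x)-\iota)/4-\iota$. If $w_0(x)\ge1$, then $N'(x)\ge10\iota$, so $N''(x)\ge N'(x)/8\ge FLw_0(x)$. The offline stocks can therefore be filled.

The claim is trivial when $M_0d^\pi(x)<1$. Otherwise $\mu(x)\ge d^\pi(x)/C^\pi$ gives
$$N'(x)\ge N\mu(x)/6-\iota\ge8FLM_0d^\pi(x).\qquad∎$$

### A.4 Proof of Lemma 6.2

If $D<4\iota$, then $M_0\ge M$. Take $E=\{s:Md^\pi(s)<1\}$, which $\pi$ visits with probability at most $HS/M\le p$. Lemma 6.1 gives (6.1). From now on assume $D\ge4\iota$.

Three facts follow from the definition of the prices.

1. A stock is used only while its price is below $1$. It is therefore used at most $w\iota$ times, and fold 2 never runs out.
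2. The number of doublings of a price is at most the amount paid at that stock.
3. At all times, $wy\le1+(\text{amount paid at that stock})$.

**Step 1: the run has a short description.** Encode the run by a word $\sigma$. It has one letter for each removal, naming the state, and one for each doubling, naming the pair. It also has one letter for each end of a round, saying whether the round was short. The alphabet and the maximal length are polynomial.

Condition on the offline widths. A fixed word determines all successive sets $B$, widths and prices. The functions $U$ computed from these satisfy the hypothesis of Lemma A.2(a). Take $t=\iota(|\sigma|+1)$ there and sum over all words. W.h.p.,
$$\sum_{\text{stocks}}\xi\le\iota(|\sigma|+1),\tag{A.4}$$
where $\xi$ is the excess of fold 1 on the family of all functions $U$ computed in the run.

We also need a version for a single round. Condition on the run up to the start of the round. The offline stocks at states then in $B$ are entirely unread, because $U=1$ on $B$ and virtual episodes stop there.

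Apply the same argument to those stocks, with the word $\sigma'$ that lists this round's removals and doublings. Let $W$ be the set of states removed in the round. W.h.p., the excesses $\xi'$ on this round's functions satisfy
$$\sum_{\text{offline stocks at }W}\xi'\le\iota(|\sigma'|+1).\tag{A.5}$$

**Step 2: the total expenditure is at most $\Lambda$.** Suppose a virtual episode plays $x$ at $s$, and abbreviate $y=y(x)$ and $\eta=\eta_x(U)$. By greediness and (A.1),
$$P_xe^U\ge e^{U(s)+y-\eta}\ge e^{U(s)}(1+y-\eta).$$
Let $\psi=4-e^U$. Since $e^U/\psi\in[1/3,3]$, we obtain
$$P_x\psi\le\psi(s)\exp(-y/3+3\eta).$$

At the start of the episode, $\psi(s_1)\le3e^{-U(s_1)/3}$. At the end, $\psi=3$ if there is no hit, and $\psi=4-e\ge3/e$ if there is one. Conditionally on the past, each episode therefore satisfies
$$\mathbb E\exp\Big(\tfrac13U(s_1)+\sum_{\rm uses}\big(\tfrac13y-3\eta\big)-\mathbf 1\{\text{hit}\}\Big)\le1.$$

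Let $\Sigma_U$, $\Sigma_y$ and $\Sigma_\eta$ be the totals of $U(s_1)$, $y$ and $\eta$ over all virtual episodes. Let $\Sigma_{\rm hit}\le4HS\iota$ be the number of hits. By Ville's inequality, w.h.p.
$$\Sigma_U+\Sigma_y\le3\Sigma_{\rm hit}+9\Sigma_\eta+3\iota .$$

Each use pays at least $1/w$, and each stock has at most $w\iota$ uses. Fact 2 and $D\le8H\iota$ give $|\sigma|+1\le\Sigma_y+9HS\iota$. So (A.3) and (A.4) yield
$$9\Sigma_\eta\le\frac{9\iota}L\Big(\Sigma_y+\sum\xi\Big)\le\frac{\Sigma_y}2+\frac94HS\iota .$$
The total expenditure is at most
$$\Sigma_U+2\Sigma_y+\Sigma_{\rm hit}\le13\Sigma_{\rm hit}+12\iota+9HS\iota\le\Lambda .$$

There are thus at most $\Lambda/\Delta=D/2$ full rounds. The threshold takes at most $\iota$ values, so there are at most $D/4$ short rounds under either halving rule. Since $3D/4<D-1$, the phase ends because $v<p$.

**Step 3: the online stocks can be filled.** Let $q_t(s)$ be the probability that the $t$-th virtual policy hits $s$ in the true MDP. Virtual episodes use unread entries, so $q_t(s)$ is also the conditional probability that virtual episode $t$ hits $s$. By Lemma A.1, $\sum_tq_t(s)\ge\iota$ when $s$ is removed.

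Suppose that $s$ is removed at threshold $v$. Every virtual episode so far added at least $v$ to the expenditure, so every round so far had at most $2\Delta/v$ of them.

Given the ideal run, the real episodes keep a transition from $(s,a)$ independently of one another. Indeed, each episode's path up to the kept transition uses only the separate randomness. By the end of the current round, the expected number kept is at least
$$\frac{k\iota v}{2\Delta A}\ge4FL\cdot24vM .$$
Lemma A.1 shows that w.h.p. at least $FL\cdot24vM$ are kept.

**Step 4: the comparator seldom reaches $B$.** Fix a covered $\pi$. We prove by induction that whenever the threshold is halved from $v$,
$$\mathbb P^\pi(\text{visit }B)\le12v.\tag{A.6}$$

A state removed at threshold $v'$ belonged to $B$ at the preceding halving, so $d^\pi(s)\le24v'$. This also holds trivially for $v'=1$. The induction hypothesis therefore gives, for every online stock created so far,
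$$w(s,a)\ge Md^\pi(s).\tag{A.7}$$

Consider the last function $U$ of a short round, so that $U(s_1)<v$. Take $\kappa=\mathbf 1_B$ and define $c$ as follows, with $x=(s,\pi(s))$:

- on $B$, let $c(s)=0$;
- off $B$, if $w(x)=0$, let $c(s)=1$;
- otherwise let $c(s)=y(x)+\eta_x(U)$.

By (A.1), the hypothesis of Lemma A.3 holds at every state. In the third case, fact 3 and (A.3) give
$$w(x)c(s)\le2+(\text{amount paid at the stock})+\xi/L .$$
For the offline stocks at $W$, the same holds with $\xi'$ in place of $\xi$.

States outside $B\cup W$ have online stocks. By (A.7), (A.4) and Step 2,
$$\sum_{s\notin B\cup W}d^\pi(s)c(s)\le\frac1M\Big(2HS+\Lambda+\frac\iota L(\Lambda+9HS\iota)\Big)\le\frac{2\Lambda}M=\frac p2.\tag{A.8}$$

*Case $D<8H\iota$.* By Lemma 6.1, at $s\in W$ we have $d^\pi(s)\le2w(x)/M_0$ if $w(x)\ge1$, and $d^\pi(s)<1/M_0$ otherwise.

The offline stocks at $W$ have been used only in this round, whose expenditure is below $\Delta$. Hence $|W|$ plus the amount paid at these stocks is below $\Delta$. Likewise $|\sigma'|<\Delta$. Using (A.5),
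$$\sum_{s\in W}d^\pi(s)c(s)\le\frac2{M_0}\Big(2\Delta+\frac{\iota(\Delta+1)}L\Big)\le\frac{6\Delta}{M_0}\le\frac p2 .$$
Lemma A.3 with $E=\emptyset$ gives $\mathbb P^\pi(\text{visit }B)\le3(v+p)\le6v$.

*Case $D=8H\iota$.* Apply Lemma A.3 with $E=W$ and use (A.8). In each short round, $\pi$ visits $B$ before $W$ with probability at most $6v$.

Take a trajectory that visits the set $B$ remaining after the $2H$ short rounds at this threshold. Its first time in $B$ never decreases as $B$ shrinks. That time strictly increases in every round in which the trajectory visits $W$ first, and this can happen at most $H-1$ times. So the trajectory visits $B$ before $W$ in at least $H$ of the short rounds. Taking expectations gives $\mathbb P^\pi(\text{visit }B)\le2H\cdot6v/H=12v$.

This proves (A.6). The last halving is from $v=p$, so (A.6) and (A.7) give (6.1) with $E$ equal to the final set $B$. ∎

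### A.5 Proof of Lemma 6.3

Folds $3,\dots,F$ are unread when Algorithm 2 starts. Condition on the widths, and apply Lemma A.2(b) separately for each fold number.

Fix one solution of (4.1). The optimal value lies in $[0,p]$, and therefore
$$\sum_xf(x)/w(x)\le\sum_xg(x)\le p.\tag{A.9}$$

**Step 1: certificates are valid.** Let $g^P(z)$ be the true probability that the stopped process is collected at type $z$. The associated policy reaches each state at least as often as the stopped process does, and $f+g\ge mg$. Its expected number of visits to $z$ is thus at least $m\,g^P(z)$.

Collection probabilities are multilinear in the kernels of the different steps. An unused fold is independent of $(f,g)$ and independent across steps. Each of the $\iota$ test values is therefore an unbiased nonnegative estimate of $g^P(z)$.

If $g^P(z)<\theta/512$, each test passes with probability at most $1/64$ by Markov's inequality. At least half pass with probability at most $2^\iota64^{-\iota/2}=4^{-\iota}$.

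There are at most $\iota^2$ programs, and $\theta\ge p/Z$. This proves the first claim of the lemma.

**Step 2: the set $T$ halves.** Fix a test fold, with empirical law $\widehat P'$ and deviations $\eta'$. Let $T'\subseteq T$ be the undiscarded types that fail this test. Let $V(s)$ be the probability under $\widehat P'$ of being collected in $T'$ when starting from $s$. Then $V(s_1)\le\theta|T'|/8$.

The function $G(u)=\log(2-e^{-u})$ is increasing, concave and 1-Lipschitz on $[0,\infty)$, with $G(0)=0$ and $G(1)>3/8$. It also satisfies $\log P_xe^{G(V)}=G(-\log P_xe^{-V})$. Two applications of (A.1) give
$$\widehat P_xG(V)\le G(\widehat P'_xV)+\eta_x(G(V))+\eta'_x(V).\tag{A.10}$$

By Jensen's inequality,
$$\alpha(s)G(V(s))\ge\sum_a\Big[G(1)\,g(s,a)\mathbf 1\{(s,a)\text{ has type in }T'\}+f(s,a)\,G(\widehat P'_{s,a}V)\Big].$$
Sum over $s$. The left side becomes $G(V(s_1))+\sum_xf(x)\widehat P_xG(V)$. Each type in $T'$ has $g(z)=\theta$, so (A.10) yields
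$$G(1)\,\theta|T'|\le V(s_1)+\sum_xf(x)\big[\eta_x(G(V))+\eta'_x(V)\big].$$

By (A.3), (A.9), the constraint $f\le w/M$ and Lemma A.2(b), the last sum is at most
$$\frac{2\iota p}L+\frac{2HS\iota}{LM}\le\frac p{16}=\frac{\theta|T|}{16}.$$
Hence $|T'|\le|T|/4$.

A type that stays in $T$ fails more than half of the tests, so at most $|T|/2$ types stay. At every scale, each type is therefore certified or discarded within $\iota$ iterations.

**Step 3: supported policies seldom visit discarded types.** Let $R$ be the set discarded by this program. Take optimal multipliers $y(x)\ge0$ for the constraints $f(x)\le w(x)/M$, and $\zeta(z)\ge0$ for the constraints on $g(z)$. Complementary slackness gives $\zeta=0$ on $R$. Write $\zeta(x)$ for the multiplier of the type of $x$.

The remaining constraints describe a control problem in which one may quit, play an action and continue, or play an action and be collected with probability $1/m$. Its value function for the Lagrangian objective is
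$$U(s)=\max\Big\{0,\ \max_aQ(s,a),\ \max_a\Big[\frac{1-\zeta(s,a)}m+\Big(1-\frac1m\Big)Q(s,a)\Big]\Big\},$$
where $Q(x)=\widehat P_xU-1/w(x)-y(x)$. This function takes values in $[0,1]$. Strong duality gives
$$U(s_1)+\frac1M\sum_xw(x)y(x)\le p .$$

Let $\pi$ be supported, with exceptional set $E$. For $x=(s,\pi(s))$, set $\kappa(s)=1/m$ if $x$ has type in $R$, and $\kappa(s)=0$ otherwise. For $s\notin E$, set $c(s)=1/w(x)+y(x)+\eta_x(U)$.

By (A.1), Lemma A.3 applies. By (6.1), (A.3) and Lemma A.2(b),
$$U(s_1)+\sum_{s\notin E}d^\pi(s)c(s)\le U(s_1)+\frac2M\Big(3HS+\sum_xw(x)y(x)\Big)\le3p .$$
Adding the probability of visiting $E$, we obtain
$$\mathbb E^\pi\min\Big\{1,\ \frac1m\sum_h\mathbf 1\{x_h\text{ has type in }R\}\Big\}\le21p.\tag{A.11}$$

It remains to combine the programs. There are three kinds of types:

- A type with $m(z)=0$ was discarded at scale $1$.
- A type with $1\le m(z)<\bar m$ was discarded at scale $2m(z)$.
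- Types with $m(z)=\bar m$ contribute at most $H/\bar m\le p$ to $\sum_h1/m(x_h)$.

The map $u\mapsto\min\{1,u\}$ is subadditive. Summing (A.11) over at most $\iota^2$ programs gives $\Psi(\pi)\le p+2\iota^2\cdot21p\le50\iota^2p$. ∎

### A.6 Proof of Lemma 6.4

By Lemma 6.3, the last deployment visits type $z$ at least $4m(z)n_1$ times in expectation. Apply Lemma A.1 to the number of visits per episode divided by $H$. For $m(z)\ge1$, w.h.p. there are at least $2m(z)n_1-H\iota\ge m(z)n_1$ visits, as required.

Put $\lambda=\varepsilon/(2H^2)$, so that $\lambda\widehat V\in[0,1]$. We claim that w.h.p. the deviations of $\widetilde P$ satisfy
$$\eta_x(\lambda\widehat V)\le\frac{\Gamma}{m(x)n_1}\le\frac{\lambda H}{m(x)}\qquad\text{whenever }m(x)\ge1.\tag{A.12}$$
In case (b), $\widehat V$ at step $h+1$ is independent of the lists at step $h$, so (A.2) and Markov's inequality suffice. In case (a), apply (A.2) to a grid of $[0,1]^S$ with mesh $1/(m(x)n_1)$, as in Lemma A.2(b). This covers all rewards at once.

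**The returned policy.** If $x=(s,\pi_{\rm final}(s))$, then (4.2), (A.1) and (A.12) give
$$e^{\lambda\widehat V(s)}\le e^{\lambda r(x)}P_xe^{\lambda\widehat V}.$$
The inequality holds trivially where $\widehat V(s)=0$. Iterating it and applying Hoeffding's lemma to the return gives
$$\widehat V(s_1)\le V_r^{\pi_{\rm final}}+\lambda H^2/8 .$$

**The comparator.** For any pair $x=(s,a)$ with $m(x)\ge1$, the same three relations give
$$e^{-\lambda\widehat V(s)}\le e^{-\lambda(r(x)-2H/m(x))}P_xe^{-\lambda\widehat V}.$$
Along a trajectory of $\pi$, let $\tau$ be the first $h$ with $\sum_{i\le h}2/m(x_i)>1$, or $H+1$ if there is none. Put
$$Y=\sum_{h<\tau}\big(r(x_h)-2H/m(x_h)\big)\in[-H,H].$$

Optional stopping and $\widehat V\ge0$ give $e^{-\lambda\widehat V(s_1)}\le\mathbb E^\pi e^{-\lambda Y}$. By Hoeffding's lemma,
$$\widehat V(s_1)\ge\mathbb E^\pi Y-\lambda H^2/2 .$$
The return exceeds $Y$ by at most
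$$H\mathbf 1\{\tau\le H\}+\sum_{h<\tau}\frac{2H}{m(x_h)}\le4H\min\Big\{1,\sum_h\frac1{m(x_h)}\Big\}.$$
Combining these bounds with $\lambda H^2=\varepsilon/2$ proves the lemma. ∎

## Appendix B. Lower bound

Let $\ell=\lceil\log_A(4K+4)\rceil$. If $D\ell>H/16$, there is nothing to prove. Otherwise set
$$b=4D\ell,\qquad J=\Big\lfloor\frac H{4b}\Big\rfloor\ge\frac{H}{32D\ell},\qquad q=\min\Big\{\frac C{8N},\ \frac1{J(S-3)}\Big\}.$$

**The instances.** Each step has a hub state, absorbing good and bad states, and $S-3$ further states called lanes. The reward is $1$ in the good state and $0$ elsewhere.

For $j=0,\dots,J-1$, each lane forms a *lock* on steps $2+jb,\dots,1+(j+1)b$. Every position of a lock has one correct action, drawn independently and uniformly. The correct action advances along the lock, and leads to the good state from the last position. Any other action leads to the bad state.

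Episodes start at the hub. At step 1, every action other than action 1 leads to the bad state. After action 1, the episode enters each of the $J(S-3)$ locks with probability $q$ and otherwise stays at the hub, whatever actions it takes there. Explicitly, at step $1+jb$ the hub moves to each lane with probability $q/(1-j(S-3)q)$.

The optimal policy $\pi^*$ plays action 1 and then the correct actions. The behavior policy plays action 1 at the start with probability $1/C$, and action 2 otherwise. Afterwards it follows $\pi^*$. For either kind of record, let $\mu$ be the occupancy of this behavior policy. Then $C^{\pi^*}\le C$.

**The offline data hide most of a lock.** Fix a lock. Each of its positions appears in the data with probability at most $Nq/C\le1/8$. By Markov's inequality, with probability at least $3/4$, at least $b/2\ge(D+1)\ell$ positions do not appear.

Which positions appear does not depend on the correct actions. Given the data, the correct actions at the hidden positions are therefore still independent and uniform. On the event above, divide the first $(D+1)\ell$ hidden positions, in order, into groups $1,\dots,D+1$ of size $\ell$.

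**Each deployment uncovers at most one more group.** Regard the output policy as deployment $D+1$, with a single episode that the hub routes to this lock. Condition on the offline data, the learner's randomness, the hub's routing choices, and all correct actions outside the groups.

Say that an episode *clears* a group if it passes the group's last position. Let $\mathcal E_j$ be the event that some episode of deployment $j$ clears group $j$.

Suppose that none of $\mathcal E_1,\dots,\mathcal E_{j-1}$ occurs. Then no earlier episode has gone beyond group $j-1$. Both this event and, on it, the history are determined by groups $1,\dots,j-1$. Hence so are the policy and the size $K_j$ of deployment $j$.

While an episode stays in the lock, its observations are fixed. It therefore tries one predetermined sequence of actions, and clears group $j$ with probability at most $A^{-\ell}$. Summing over the first $j$ at which $\mathcal E_j$ occurs,
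$$\mathbb P\Big(\bigcup_{j\le D+1}\mathcal E_j\Big)\le A^{-\ell}\,\mathbb E\sum_jK_j\le(K+1)A^{-\ell}\le\frac14 .$$
Including the event that too many positions appear offline, the output policy opens this lock with probability at most $1/2$.

**Conclusion.** Let
$$\omega=J(S-3)q\ge\min\Big\{1,\frac{HSC}{2^{10}D\ell N}\Big\}.$$
Every lock ends by step $1+H/4$, so opening it is worth between $H/2$ and $H$. The suboptimality thus lies in $[0,\omega H]$ and has mean at least $\omega H/4$. It follows that it is at least $\omega H/8$ with probability at least $1/7$. The same is then true for some fixed choice of the correct actions.

The assumed guarantee forces $\omega H/8\le\varepsilon$. Since $\varepsilon<H/8$, this gives $D\ell\ge H^2SC/(2^{13}N\varepsilon)$. ∎
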